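# Memory-Bounded Learning in Average Reward Zero-Sum Games Can Require Stretched Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy learning in average reward zero-sum stochastic games with $S$ states, $A$ and $B$ actions, rewards in $[0,1]$, and a reference state with expected return time at most $\tau$. We ask what can be guaranteed when all state-action-action triplets are played comparatively often, but the opponent need not be stationary. Even if every triplet receives 99% of an equal share of the play, a learner with $M\ge SAB$ bits of memory that finds the value or a near-optimal strategy to accuracy $1/3$ in $n$ steps must satisfy
$$M(1+\ln n)^3=\Omega\big(SAB\min\{\tau,S\}/\log^2(SAB)\big).$$
A learner that stores only a Q-vector, in logarithmic precision, therefore needs a number of steps that is stretched exponential in $\min\{\tau,S\}$. For constant accuracy and polynomially related parameters, we show that the least memory that permits polynomially many steps is $SAB\min\{\tau,S\}$, up to logarithmic factors.

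## 1 Introduction

Much of the appeal of Q-learning is that it keeps one number for each state and action, and never stores the transition law. Mannor [Man04] extended the average reward algorithms of [ABB01] to zero-sum stochastic games (SGs). His convergence theorems assume a recurrent state and *often updates*: each triplet $(s,a,b)$ must occur with lower frequency at least some $\delta>0$. This assumption suits games, since it does not require a stationary opponent. The theorems give no rate. In this work we ask whether a polynomial rate is possible under such an assumption, for these algorithms or for any others of similar size.

Existing results suggest a positive answer. The learning rate $1/n$ can make Q-learning exponentially slow in the horizon [Sze97], but other rates remove the problem when the covering time is bounded [EDM03]. For average reward Markov Decision Processes (MDPs), model-free methods are now sample optimal with a simulator [ZC26, CWCS26], and polynomial along the trajectory of a fixed behavior policy [CWCS26]. For average reward games, polynomial bounds are known under synchronous sampling [Lee26]. Asynchronous average reward schemes are delicate [YWS24] and some of them diverge [AZ26], but such examples concern a particular update rule.

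Following [SLW+06], a tabular algorithm is usually called model-free if it uses asymptotically less space than the transition law. In episodic MDPs and games this restriction costs at most a polynomial factor [JABJ18, LJSY25]. An exponential separation from model-based learning appears in [SJK+19]. It relies on function approximation and on a different definition, which imposes no restriction in the tabular case. We know of no previous super-polynomial separation for tabular problems.

We show that often updates allow such a separation. The opponent in our example ignores the learner and follows a fixed schedule. Every triplet is played at least $(1-\eta)n/(SAB)$ times in the first $n$ steps, up to a logarithmic additive term, where $\eta>0$ is an arbitrarily small constant. Take, for example, two actions per player and $\tau=\Theta(S)$. A learner that stores the empirical model finds the value to constant accuracy in $O(S^2\log S)$ steps. A learner with $S^{2-c}$ bits, $0<c\le1$, needs $\exp(S^{c/3-o(1)})$ steps to tell a value of at least $0.99$ from a value of at most $0.01$. No restriction is placed on its update rule or its computation.

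The proof combines two ideas. First, often updates permit the opponent to alternate between two behaviors in geometrically growing bursts. For fixed $\eta$, a run of $n$ steps then amounts to only $O(\log n)$ rounds of communication between two parties. Second, a small game can evaluate a long chain of lookups in tables that are much larger than its Q-vector. The tables are hidden in the transition law, and the players force each other to read the correct entries. Evaluating the chain is pointer chasing, which needs many rounds [NW93, Yeh20].

Evaluating a computation through a dispute between two players is a classical idea [CKS81, Con92, FK97]. Pointer chasing underlies many multi-pass streaming bounds (e.g., [ACK19]), and exponential memory-sample bounds were proved for parity learning, by other means, in [Raz16]. The main new ingredient here is the lookup game. It stores many bits per triplet and keeps a constant value gap through polynomially many lookups.

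Section 2 describes the model and the class of learners. Section 3 presents the hard games and the lower bound. Section 4 gives two upper bounds, obtained by adapting known methods. In Section 5 we combine them to determine the memory needed for polynomial learning. Section 6 contains concluding remarks. The proofs of Theorems 1–3 are in the appendix.

## 2 Model and Preliminaries

We first recall the model, and then give quantitative forms of the recurrence and often updates assumptions of [Man04]. We end by defining learners with bounded memory.

### 2.1 Model

An SG has $S$ states. The maximizer P1 has actions $\{0,\dots,A-1\}$ and the minimizer P2 has actions $\{0,\dots,B-1\}$, where $A,B\ge2$. Playing the triplet $(s,a,b)$ produces a reward in $[0,1]$ with mean $r(s,a,b)$ and a next state with law $P(\cdot|s,a,b)$. We write $g(\pi,\nu)$ for the average reward of a pair of stationary strategies, and $\operatorname{val}$ for the value of a matrix game. Throughout, $L\triangleq\log_2(SAB)$.

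### 2.2 A Stability Assumption

**Assumption 1 (Return Time $\tau$)** *There is a state $s^*$ such that, from every state and under every pair of stationary strategies, the expected number of steps until the next visit to $s^*$ is at most $\tau$.*

Under this assumption the value $v$ does not depend on the initial state, and both players have optimal stationary strategies. Moreover, there is a unique $H^*$ with $H^*(s^*)=0$ such that
$$H^*(s)+v=\operatorname{val}Q^*(s,\cdot,\cdot),\qquad Q^*(s,a,b)\triangleq r(s,a,b)+\sum_{s'}P(s'|s,a,b)H^*(s');\tag{2.1}$$
see [FV96, Pat97]. A stationary strategy $\pi$ is *$\varepsilon$-optimal* if $g(\pi,\nu)\ge v-\varepsilon$ for every stationary $\nu$.

### 2.3 Often Updates

Let $N(m,s,a,b)$ count the occurrences of $(s,a,b)$ in the first $m$ steps. The often updates assumption says that $\liminf_m N(m,s,a,b)/m\ge\delta$ almost surely for every triplet. A finite time statement needs a uniform version. We call a play *$(\delta,D)$-regular* if
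$$N(m,s,a,b)\ge\delta m-D\qquad\text{for all }m\text{ and all }(s,a,b).\tag{2.2}$$
A regular play has often updates. Conversely, a play with often updates is $(\delta',D)$-regular for each $\delta'<\delta$ and some finite $D$. Since $\delta$ cannot exceed $1/(SAB)$, we always write
$$\delta=\frac{1-\eta}{SAB},\qquad 0\le\eta<1.$$

### 2.4 Learners with Bounded Memory

An *$M$-bit learner* has a memory with at most $2^M$ possible contents. After step $m$ it updates the memory by an arbitrary randomized function of the old content, the time $m$, and the observation $(s_m,a_m,b_m,r_m,s_{m+1})$. After step $n$ it computes an answer from its memory. It may know $n$, $s^*$, and the parameters $S,A,B,\tau,\delta,D$.

The learner *solves a task in $n$ steps* if, for every game satisfying Assumption 1 and every pair of strategies,
$$\Pr\big(\text{the play is }(\delta,D)\text{-regular and the answer is wrong}\big)\le 1/4 .$$
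The *value task* is to estimate $v$ within $\varepsilon$. The *strategy task* is to output an $\varepsilon$-optimal stationary strategy for P1.

## 3 Lookup Games

Fix $0<\eta\le1/2$, $\tau\le\eta S$ and $M\ge SAB$. Define
$$R\triangleq\left\lfloor\frac1{20000}\left(\frac{\eta\tau SAB}{ML^2}\right)^{1/3}\right\rfloor,\tag{3.3}$$
and suppose that $R\ge4$. We have not optimized the constants. Let $U,A',B',d$ be the largest powers of two not exceeding, respectively,
$$\frac{\eta S}{6000LR},\qquad A,\qquad \frac B2,\qquad \frac{\tau}{6000LR}.$$

**Tables and claims.** An *address* is a string of $\ell\triangleq\log_2(UA'B'd)$ bits. It is divided into four fields $(u,a,b,j)$, which take $U,A',B',d$ values. We call $j$ the *column*. The game depends on $R$ tables $\Phi_1,\dots,\Phi_R:\{0,1\}^\ell\to\{0,1\}^\ell$. Put
$$p_0=0^\ell,\qquad p_t=\Phi_t(p_{t-1}).$$
The *claim* $[t,w,\sigma]$ asserts that bit $w$ of $p_t$ equals $\sigma$. Each claim will be a state, which is good for P1 if the claim is true and bad if it is false.

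**Resets and rewards.** At every step a *reset* occurs independently with probability $1/\tau$ and moves the play to $s^*$. Hence Assumption 1 holds. The rules below give the transition when there is no reset. The play starts at $s^*$.

There are two special states, the *haven* and the *trap*. The reward is $0$ at the trap and $1$ everywhere else. A *jump* is a move to a uniformly random state. The play jumps from the haven if P1's action is odd, and from the trap if P2's action is odd. Otherwise it stays where it is. We identify the true claims $[0,w,0]$ with the haven and the false claims $[0,w,1]$ with the trap.

**Nodes.** A *node* is a state with two designated successors $x_0,x_1$. It is of one of two kinds.

- At a *P1-node*, the play moves to $x_{a\bmod2}$ if $b$ is even. If $b$ is odd, P2 *concedes* and the play moves to the haven.
- At a *P2-node*, the play moves to $x_{b\bmod2}$ if $a$ is even. If $a$ is odd, P1 concedes and the play moves to the trap.

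**Gadgets.** Each claim $[t,w,\sigma]$ with $1\le t\le R$ has its own *gadget*, which is said to lie in *layer* $t$. It consists of the following states.

1. A complete binary tree of P1-nodes, whose root is the claim. Its $U$ leaves are *table states*, labeled by the values of the field $u$.
2. A *check node* $(i,c)$ for each bit position $i$ in the first three fields and each $c\in\{0,1\}$. If $i$ lies in the field $u$ or $a$, this is a P2-node whose successors are the root and $[t-1,i,c]$. If $i$ lies in the field $b$, it is a P1-node whose successors are the root and $[t-1,i,1-c]$.
3. An *objection node* $O(j)$ for each column $j$. This is a P2-node whose successors are the root and $Y(j)$.
4. A *reply node* $Y(y)$ for each nonempty prefix $y$ of a column. Suppose that the last bit of $y$ is $c$ and occupies position $i$ of the address. Then $Y(y)$ is a P1-node with successors $[t-1,i,1-c]$ and $Y(y^-)$, where $y^-$ is $y$ without its last bit. For the empty prefix, $Y$ denotes the trap.

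Suppose that $(a,b)$ is played at table state $u$. If $b\ge B'$, then P2 concedes and the play moves to the haven. Otherwise put $e=(u,a\bmod A',b)$. A fair coin selects one of two moves.

- Draw a position $i$ of $e$ uniformly, and move to the check node $(i,e_i)$.
- Draw a column $j$ uniformly. Move to $O(j)$ if bit $w$ of $\Phi_t(e,j)$ differs from $\sigma$, and to the root otherwise.

Informally, the players name the first three fields of $p_{t-1}$, and each may dispute the bits named by the other. P2 then waits for the correct column to be drawn. If P2 objects at an incorrect column, P1 points to a bit in which it is incorrect. The tables affect the game only at the table states, where the transition law of a single triplet encodes $d$ bits.

**The two games.** The state $s^*$ is a P1-node. In the game $\Gamma_1(\Phi)$ both of its successors are $[R,1,1]$. In the game $\Gamma_2(\Phi)$ they are $x_0=[R,1,0]$ and $x_1=[R,1,1]$. We bring the number of states up to $S$ by adding *padding states*, from which the play always jumps.

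**The observed play.** Divide time into consecutive *bursts*, where bursts $2i-1$ and $2i$ both have length $\lceil(1+\eta/2)^{i-1}\rceil$. During burst $t$, the layers with the same parity as $t$ are *closed* and the others are *open*.

Both players draw their actions uniformly, with one exception. If P2 draws $b<2B'$ at a table state, it plays $b\bmod B'$ when the layer is open, and $B'+(b\bmod B')$ when it is closed. A closed layer thus reveals nothing about its table. These strategies depend only on the state and the time.

We prove the following result in Appendix A.1.

**Theorem 1.** *Let $0<\eta\le1/2$, $\tau\le\eta S$, $M\ge SAB$ and $D=3L/\eta$. Suppose that $R$ in (3.3) is at least $4$, and that $n\le\exp(\eta R/10)$. Then no $M$-bit learner solves any of the following tasks in $n$ steps:*

1. *the value task with $\varepsilon=1/3$;*
2. *the strategy task with $\varepsilon=1/3$;*
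3. *estimating $Q^*$, up to an additive constant, within $\tau/3$ in the maximum norm.*

The lower bound uses only the first $R$ bursts. P2 may switch to uniform play after any later pair of bursts, and the proof is unchanged. Adding an asymptotic condition on the updates therefore does not help, if eventually uniform play satisfies it. Nor does it help to let the learner choose P1's actions from its memory and the current state. Against the same opponent it still errs with probability at least $0.45$ on some game.

## 4 Two Upper Bounds

We now describe two learners that show how much of Theorem 1 is tight. Both work with a discounted game. For $0<\varepsilon\le1$ put
$$\xi=\varepsilon/30,\qquad h=\tau/\xi,\qquad \rho=1-1/h .$$

The first learner keeps the first $k$ observations of every triplet and ignores the rest, where
$$k=\left\lceil h\xi^{-2}\ln\big(8SAB(h/\xi+2)\big)\right\rceil .$$
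It replaces each reward by a random bit with that reward as its mean. Let $\hat r$ and $\hat P$ be the empirical rewards and transitions. The learner solves
$$\hat Q=\hat r+\rho\hat P\hat V,\qquad \hat V(s)=\operatorname{val}\hat Q(s,\cdot,\cdot),\tag{4.4}$$
and outputs $\hat V(s^*)/h$ together with a maximin strategy for $\hat Q$.

**Theorem 2.** *For all $\tau,\delta,D$, this learner solves the value and strategy tasks in $\lceil(k+D)/\delta\rceil$ steps, using $O(SAB\min\{k\log (2S),\,S\log k\})$ bits.*

The important feature is that $k$ is nearly linear in $\tau$. Bounds of this kind are known for discounted games [ZKBY20, YLCF24]. Appendix A.2 gives a short proof based on the variance argument of [AMK13] and the leave-one-out argument of [AKY20].

The second learner is the phased Q-learning of [KS99], adapted to games. It starts from $Q_0=0$ and runs $J=\lceil h\ln(h/\xi)\rceil$ phases. Phase $j$ lasts until each triplet has been observed
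$$k'=\left\lceil2h^4\xi^{-2}\ln(8SABJ)\right\rceil$$
times during the phase. For each of the first $k'$ observations of a triplet, the learner computes $r_m+\rho\operatorname{val}Q_{j-1}(s_{m+1},\cdot,\cdot)$ and rounds it down to a multiple of $\xi/(2h)$. The average of these numbers is the corresponding entry of $Q_j$. The output is $\operatorname{val}Q_J(s^*,\cdot,\cdot)/h$ together with a maximin strategy for $Q_J$. The analysis is in Appendix A.3.

**Theorem 3.** *For all $\tau,\delta,D$, phased Q-learning uses $O(SAB\log(\tau L/\varepsilon))$ bits and solves the value and strategy tasks in*
$$\left\lceil\frac{2J(k'+SAB\cdot D)}{\delta}\left(1+\frac\eta\delta\right)^{J}\right\rceil$$
*steps.*

This bound is polynomial when $\eta=0$. The slack $\eta>0$ in Theorem 1 is therefore necessary.

## 5 The Memory Requirement

Theorems 1 and 2 locate the amount of memory at which polynomial learning becomes possible. Write $T\triangleq\min\{\tau,S\}$.

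**Theorem 4.** *Fix $0<\eta\le1/2$, $0<\varepsilon\le1/3$ and $0<c\le1$, and let $D=3L/\eta$. Let $S\to\infty$ with $A,B\le S^{O(1)}$ and $S^{\Omega(1)}\le\tau\le S^{O(1)}$. The following statements hold for both the value task and the strategy task.*

1. *A learner with $O(SAB\cdot TL^2)$ bits solves the task in $O(SAB\cdot\tau L)$ steps. Every learner that solves it in $S^{O(1)}$ steps has $\Omega(SAB\cdot T/L^5)$ bits.*
2. *A learner with $SAB\cdot T^{1-c+o(1)}$ bits needs $n\ge\exp(T^{c/3-o(1)})$ steps.*
3. *A learner with $SAB\cdot T^{1-c+o(1)}$ words of $O(\log(nS))$ bits each needs $n\ge\exp(T^{c/4-o(1)})$ steps.*

*Proof.* The upper bound is Theorem 2, since here $k=O(\tau L)$.

Suppose that an $M$-bit learner solves the task in $n$ steps. It then also solves it for the smaller class of games with return time $\tau'=\min\{\tau,\eta S\}\ge\eta T$. Apply Theorem 1 with $\tau'$ and with memory $\max\{M,SAB\}$. Either $R<4$ or $R<10\eta^{-1}\ln n$. In both cases (3.3) gives
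$$\max\{M,SAB\}\,(1+\ln n)^3=\Omega\big(SAB\cdot T/L^2\big),\tag{5.5}$$
with a constant that depends only on $\eta$. Since $L=O(\log S)=T^{o(1)}$, the three lower bounds follow by substitution. $\square$

The derivation of (5.5) does not use the growth conditions on $A$, $B$ and $\tau$.

Relative Q-learning and $\lambda$-SSPG Q-learning, the two algorithms of [Man04], store $O(SAB)$ numbers including their visit counters. When these numbers have $O(\log(nS))$ bits, part 3 applies with $c=1$. In the regime of Theorem 4, both algorithms then need $\exp(T^{1/4-o(1)})$ steps in the worst case. This holds for every choice of learning rates, reference function, initialization, or rule for handling rarely played triplets within the same memory.

## 6 Concluding Remarks

Under often updates, polynomial learning to constant accuracy requires about $\min\{\tau,S\}$ bits per triplet, and this amount suffices. When $\tau\ge S$, the learner needs essentially as much memory as the whole model. The difficulty is caused by the order of the observations, since their frequencies in our example are almost uniform.

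Several questions remain. First, we have not determined the exact exponent below the memory threshold. For $\tau\le S$ and $SAB\cdot L^2$ bits, in the regime of Theorem 4, our bounds place $\ln n$ between $\tau^{1/3-o(1)}$ and $\tau^{1+o(1)}$. Second, the gadget needs both players, since each keeps the other from reading a wrong entry. We do not know whether a similar bound holds at constant accuracy for MDPs with a non-stationary behavior policy. Finally, the dependence of the threshold on a vanishing $\varepsilon$ is not determined by our results.

## A Appendix

We prove the lower bound first and then the two upper bounds. Entropy, mutual information and relative entropy are measured in nats.

### A.1 Proof of Theorem 1

We show that the solution of the game reveals the first bit of $p_R$, that the observed play is regular, and that the learner cannot predict this bit.

We begin with the sizes. By (3.3), $\eta\tau SAB\ge8\cdot10^{12}R^3L^2M$, and so $\eta\tau\ge8\cdot10^{12}R^3L^2$. Rounding down to a power of two loses less than a factor of two. Also, $d\le U\le S$ gives $\ell\le2L$. It follows that
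$$100R\ell\le d\le U,\qquad 3Rd\ell\le\frac\tau{1000},\qquad\frac1\tau\le\frac\eta{200},\qquad 2^\ell\ge\frac{\eta\tau SAB}{32(6000LR)^2}\ge5000RM.\tag{A.6}$$
A gadget has at most $2U+2\ell+3d\le7U$ states, and there are $2\ell R$ gadgets. The number of states that are not padding is therefore at most $28LRU+3\le30LRU\le\eta S/200$. In particular, the construction fits in $S$ states.

Let $V$ be the value of the game without resets, discounted by the factor $1-1/\tau$. Thus $0\le V\le\tau$. Substitution in (2.1) shows that, for the game with resets,
$$H^*=V-V(s^*),\qquad v=V(s^*)/\tau.\tag{A.7}$$
In the same way, $g(\pi,\nu)$ is $1/\tau$ times the discounted payoff of $(\pi,\nu)$ from $s^*$.

**Lemma 1.** *In the game without resets, P1 has a stationary strategy that guarantees a discounted payoff of at least $0.99\tau$ from every true claim. P2 has a stationary strategy that never concedes and holds the payoff to at most $\tau/1000$ from every false claim.*

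*Proof.* In a gadget of layer $t$, write $p_{t-1}=(u^\circ,a^\circ,b^\circ,j^\circ)$. Call a check node $(i,c)$ *incorrect* if bit $i$ of $p_{t-1}$ differs from $c$.

*False claims.* P2 never concedes and never leaves the trap. It plays $b^\circ$ at table states. At its own check nodes it returns to the root unless the node is incorrect. At $O(j)$ it returns to the root unless $j=j^\circ$.

Start from a false claim. Every exit from the gadget then leads to the trap or to a false claim of the preceding layer:

- An exit chosen by P2 at an incorrect check node leads to a false claim.
- Every check node of P1 that is reached is correct, so its exit $[t-1,i,1-c]$ is false.
- The reply nodes are entered only at $Y(j^\circ)$, from which all available claims are false.
- A concession by P1 leads to the trap.

Call the part of the play from the root until its next return or its exit a *trial*. If P1 does not name $(u^\circ,a^\circ)$, an incorrect check node is drawn with probability at least $1/(2\ell)\ge1/(2d)$. If P1 does name it, the column $j^\circ$ is drawn with probability $1/(2d)$. In that case the play reaches $O(j^\circ)$, because the claim is false. Each trial therefore ends in an exit with conditional probability at least $1/(2d)$.

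A trial takes at most $\log_2U+2\le\ell$ steps, apart from at most $\ell$ reply steps in the last trial. The expected time in the gadget is at most $2d\ell+\ell\le3d\ell$. Hence the trap is reached in expected time at most $3Rd\ell\le\tau/1000$, and no reward is received afterwards.

*True claims.* P1 never concedes and never leaves the haven. It names $u^\circ$ in the tree and plays $a^\circ$ at table states. At its own check nodes it returns to the root unless the node is incorrect. At a reply node it moves to the available claim if that claim is true, and to the shorter prefix otherwise.

Start from a true claim. Every check node of P2 that is reached is correct, so its exit is true. An exit chosen by P1 at a check node is also true. From $Y(j)$ with $j\ne j^\circ$, P1 finds a bit in which $j$ and $j^\circ$ differ, and this again gives a true claim. Thus, unless $O(j^\circ)$ is visited, the play can leave only for a true claim or the haven.

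Call an action $b<B'$ with $b\ne b^\circ$ at a table state a *lie*. Since the claim is true, $O(j^\circ)$ can be entered only immediately after a lie, and then with probability at most $1/(2d)$. Each lie leads with probability at least $1/(2\ell)$ to an incorrect check node of P1, and hence out of the gadget. The expected number of lies in the gadget is therefore at most $2\ell$, and $O(j^\circ)$ is visited with probability at most $\ell/d$.

Summing over the layers, the trap is reached with probability at most $R\ell/d\le0.01$. On the complementary event the discounted payoff is $\tau$. $\square$

**Corollary 1.** *The first bit of $p_R$ can be read from a correct answer to task 1 in $\Gamma_1(\Phi)$, or to task 2 or 3 in $\Gamma_2(\Phi)$.*

*Proof.* By Lemma 1 and (A.7), the value of $\Gamma_1(\Phi)$ is at least $0.99$ if the bit is $1$, and at most $0.01$ if it is $0$.

The value of $\Gamma_2(\Phi)$ is at least $0.99$. Suppose that a stationary strategy selects the false successor of $s^*$ with probability at least $1/2$. Against the strategy of P2 in Lemma 1 it earns at most $(1+\tau/2+\tau/1000)/\tau\le0.51$. A $1/3$-optimal strategy must therefore select the true successor with probability greater than $1/2$.

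Finally, for $a\in\{0,1\}$ we have
$$Q^*(s^*,a,0)=1+(1-1/\tau)\big(V([R,1,a])-V(s^*)\big)$$
in $\Gamma_2(\Phi)$. The entry of the true claim exceeds the other by more than $2\tau/3$. An estimate within $\tau/3$ preserves their order. $\square$

**Lemma 2.** *For every $\Phi$, in both games, the play of Section 3 is $(\delta,3L/\eta)$-regular with probability at least $0.95$. It has often updates with constant $\delta$ almost surely.*

*Proof.* Fix $x\ge1$. We use twice the fact that a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

We first bound the number $K_m$ of steps $k\le m$ at which $s_k$ is not a padding state. Let $\varphi$ equal $0$ at padding states, $3$ at the haven and the trap, $8$ at nodes, and $9$ at table states. A uniform action is odd with probability at least $1/3$, and a table state never leads directly to a table state. Ignoring resets, and counting the destination of a jump as $0$, the expectation of $\varphi$ thus falls by at least $1$ at every state that is not padding. Resets and jumps add at most $9(1/\tau+\eta/200)\le0.09\eta$. Hence
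$$\mathbb E[\varphi(s_{k+1})\mid\text{history up to }s_k]\le\varphi(s_k)-\mathbf 1_{\{s_k\text{ is not padding}\}}+0.09\eta .$$
Summing gives $K_m\le9+0.09\eta m+W_m$, where $W_m$ is a martingale whose increments lie conditionally in intervals of length $9$. By Hoeffding's lemma, $\exp(\theta W_m-81\theta^2m/8)$ is a supermartingale. Taking $\theta=\eta/100$, we obtain with probability at least $1-e^{-x}$ that
$$K_m\le\eta m/5+9+100x/\eta\qquad\text{for all }m.\tag{A.8}$$

Now fix a triplet $(s,a,b)$. If $s_k=s$, the pair $(a,b)$ is played with probability $\omega_k/(AB)$, where $\omega_k\in\{0,1,2\}$ is deterministic. The weights $\omega_k$ average to $1$ over each pair of bursts. If step $m$ lies in pair $i$, then $m\ge4((1+\eta/2)^{i-1}-1)/\eta$. The bursts of this pair therefore have length at most $2+\eta m/4$, and
$$\sum_{k\le m}\omega_k\ge(1-\eta/4)m-2 .$$

Let $q_k$ be the probability that the triplet is played at step $k$, given the history through the actions of step $k-1$. If $s_{k-1}$ is a padding state, then $q_k\ge(1-1/\tau)\omega_k/(SAB)$. On the event (A.8),
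$$\sum_{k\le m}q_k\ge\frac{1-1/\tau}{SAB}\Big(\sum_{k\le m}\omega_k-2-2K_m\Big)\ge\frac{1-1/\tau}{SAB}\Big((1-0.65\eta)m-22-\frac{200x}\eta\Big).$$
Since $1-e^{-\theta}\ge\theta-\theta^2/2$, the process
$$\exp\Big(-\theta N(m,s,a,b)+\theta(1-\theta/2)\sum_{k\le m}q_k\Big)$$
is a supermartingale. Take $\theta=\eta/2$. With probability at least $1-e^{-x}$,
$$N(m,s,a,b)\ge(1-\eta/4)\sum_{k\le m}q_k-2x/\eta\qquad\text{for all }m.$$

We combine these bounds using $1/\tau\le\eta/200$ and $SAB\ge10^{12}$. The play is $(\delta,3x/\eta)$-regular with probability at least $1-(SAB+1)e^{-x}$. Setting $x=L$ proves the first assertion, and letting $x\to\infty$ proves the second. $\square$

The next lemma is a version, for independent tables, of the pointer chasing bounds in [NW93, Yeh20]. The proof follows their method of revealing one pointer in each round.

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_R$ be independent and uniformly random. One party holds the odd tables and another holds the even tables, and each has private randomness. They exchange messages $Z_1,\dots,Z_R$, where $Z_t$ is sent by the party that does not hold $\Phi_t$. If the entropy of $(Z_1,\dots,Z_R)$ is at most $\alpha2^\ell$, then any guess of the first bit of $p_R$ from the messages is correct with probability at most $1/2+8\alpha+2\sqrt\alpha$.*

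*Proof.* Regard each party's randomness as part of its input. Put $G_t=(Z_1,\dots,Z_t,p_1,\dots,p_{t-1})$. Both $p_t$ and $Z_{t+1}$ are functions of $G_t$ and the input of the party holding $\Phi_t$. Conditioning on a function of one of two independent variables preserves their independence. By induction, the two inputs are independent given $G_t$. Consequently, $\Phi_{t+1}$ is independent of $(p_t,Z_{t+1})$ given $G_t$.

Let $\mu_t$ be the law of $p_t$ given $G_t$, and let $\mu_{t,p}$ be the law of $\Phi_{t+1}(p)$ given $G_t$. Then $\mu_1$ is uniform, and the independence just noted gives
$$\mu_{t+1}=\mu_{t,p_t}.$$

Write $\Delta(\mu)$ for the relative entropy of $\mu$ with respect to the uniform law on addresses, and put $I_t=I(\Phi_{t+1};G_t)$. The entries of a table are independent, so
$$\mathbb E\sum_p\Delta(\mu_{t,p})=\sum_pI(\Phi_{t+1}(p);G_t)\le I_t .$$
The tables are also independent, and $G_t$ is determined by the messages and $\Phi_1,\dots,\Phi_t$. The chain rule therefore gives
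$$\sum_{t<R}I_t\le\sum_{t<R}I(\Phi_{t+1};Z_1,\dots,Z_R\mid\Phi_1,\dots,\Phi_t)\le\alpha2^\ell .$$

Let $E_t$ be the event $\mu_t(p_t)\le8\cdot2^{-\ell}$. It is determined by $G_{t+1}$, and $E_1$ always holds. Conditioning on $G_t$,
$$\mathbb E\big[\mathbf 1_{E_t}\Delta(\mu_{t+1})\big]\le8\cdot2^{-\ell}\,\mathbb E\sum_p\Delta(\mu_{t,p})\le8\cdot2^{-\ell}I_t.\tag{A.9}$$

For any $\mu$ we have $\Delta(\mu)=2^{-\ell}\sum_p\chi(2^\ell\mu(p))$, where $\chi(y)=y\ln y-y+1$. The function $\chi$ is nonnegative, and $\chi(y)\ge y$ for $y>8$. Thus $\mu$ gives mass at most $\Delta(\mu)$ to the points with $\mu(p)>8\cdot2^{-\ell}$. Together with (A.9), this yields $\Pr(E_t\setminus E_{t+1})\le8\cdot2^{-\ell}I_t$. Summing over $t$, the event $E_{R-1}$ fails with probability at most $8\alpha$.

By Pinsker's inequality, Jensen's inequality and (A.9), the expected total variation distance of $\mu_R$ from the uniform law is at most
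$$8\alpha+\sqrt{\tfrac12\mathbb E\big[\mathbf 1_{E_{R-1}}\Delta(\mu_R)\big]}\le8\alpha+2\sqrt\alpha .$$
All the messages are part of $G_R$, so the lemma follows. $\square$

**Proof of Theorem 1:** Burst $R$ alone has length at least $(1+\eta/2)^{R/2-1}$. Since $R\ge4$ and $\ln(1+\eta/2)\ge0.4\eta$, this is at least $\exp(\eta R/10)\ge n$. The learner therefore answers within the first $R$ bursts.

Draw the tables independently and uniformly. Use $\Gamma_1(\Phi)$ for task 1 and $\Gamma_2(\Phi)$ for the other tasks. During burst $t$, P2 concedes at every table state of a closed layer. The transitions in this burst thus depend only on the tables whose parity differs from that of $t$.

Given the learner's memory and the state at the start of the burst, the party that does not hold $\Phi_t$ can simulate the whole burst. It sends the resulting memory and state as $Z_t$. Once step $n$ is reached, the parties repeat the last message. The total entropy of the messages is at most
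$$R(M\ln2+\ln S)\le2RM\le2^\ell/2500,$$
by (A.6).

By Lemma 3 and Corollary 1, the learner is correct with probability at most $1/2+8/2500+2/50<0.55$. Hence there is a fixed $\Phi$ for which it is wrong with probability at least $0.45$. By Lemma 2, in that game the play is regular and the answer is wrong with probability at least $0.4>1/4$. $\square$

### A.2 Proof of Theorem 2

Let $V^{\pi,\nu}$ be the $\rho$-discounted payoff of a stationary pair in the true game.

**Lemma 4.** *Under Assumption 1, $|V^{\pi,\nu}(s^*)/h-g(\pi,\nu)|\le\xi$ for every stationary pair.*

*Proof.* Let $P$, $r$ and $g$ be the transition matrix, reward vector and average reward of the pair. Let $H(s)$ be the expected sum of $r-g$ from $s$ until the next visit to $s^*$. Then $H(s^*)=0$, $\|H\|_\infty\le\tau$ and $r-g=H-PH$. Therefore
$$V^{\pi,\nu}-hg=H-(1-\rho)\sum_{t\ge0}\rho^tP^{t+1}H .$$
At $s^*$ the right side has absolute value at most $\tau=\xi h$. $\square$

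We may generate in advance an independent sequence of outcomes for each triplet, and reveal the next outcome whenever the triplet is played. This defines $\hat r$ and $\hat P$ from independent samples, whatever the strategies are. On a regular play the learner has seen all these samples by step $\lceil(k+D)/\delta\rceil$. For a triplet $z$, write $P_z$ for its transition law and $\operatorname{Var}_z$ for variance under this law.

**Lemma 5.** *With probability at least $3/4$, every triplet $z$ satisfies*
$$\big|\hat Q(z)-r(z)-\rho P_z\hat V\big|\le\rho\,\frac\xi h\operatorname{Var}_z(\hat V)+5\xi.\tag{A.10}$$

*Proof.* Put $\theta=\xi/h$ and $x=\ln(8SAB(h/\xi+2))$. Let $W\in[0,h]^S$ be independent of the samples of $z$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Chernoff's method give, with probability at least $1-2e^{-x}$,
$$|(\hat P_z-P_z)W|\le\theta\operatorname{Var}_z(W)+\frac x{\theta k}\le\theta\operatorname{Var}_z(W)+\xi.\tag{A.11}$$

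For $y\in[0,h]$, let $W^{z,y}$ be the value vector obtained from (4.4) when the equation for entry $z$ is replaced by $\hat Q(z)=y$. This vector lies in $[0,h]^S$ and does not depend on the samples of $z$. It equals $\hat V$ when $y$ is the original $\hat Q(z)$. It is also $1$-Lipschitz in $y$ in the maximum norm, since the other equations contract by the factor $\rho$.

Apply (A.11) to every $z$ and every $W^{z,y}$ with $y$ a multiple of $\xi$. Hoeffding's inequality also gives $|\hat r(z)-r(z)|\le\xi$ with probability at least $1-2e^{-x}$. All these events hold together with probability at least $1-2SAB(h/\xi+2)e^{-x}=3/4$.

For each $z$, one of the vectors $W^{z,y}$ considered is within $\xi$ of $\hat V$. Replacing it by $\hat V$ changes the left side of (A.11) by at most $2\xi$. It changes the variance by at most $h\xi$, since the two standard deviations are at most $h/2$ and differ by at most $\xi$. Adding the errors gives (A.10). $\square$

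**Proof of Theorem 2:** Assume (A.10). Let $\hat\pi$ and $\hat\nu$ be optimal mixed actions for $\hat Q$ in each state. Fix a stationary $\nu$ and a state $s$. Under $(\hat\pi,\nu)$ in the true game, let $\bar r$ be the mean reward at $s$, and let $m$ and $\varsigma^2$ be the mean and variance of $\hat V$ at the next state $s'$. The variance of a mixture is at least the average of the variances. Averaging (A.10) over the actions therefore gives
$$\hat V(s)\le\rho m+\bar r+\rho\xi\varsigma^2/h+5\xi .$$

Let $\psi(y)=y+2\xi y^2/h$. On $[0,h]$ this function is increasing with slope at most $1+4\xi\le2$, and $\psi(\rho m)\le\rho\psi(m)$. Hence
$$\psi(\hat V(s))\le\rho\psi(m)+(1+4\xi)\big(\bar r+\rho\xi\varsigma^2/h+5\xi\big)\le\bar r+14\xi+\rho\,\mathbb E\,\psi(\hat V(s')),$$
where we used $\mathbb E\,\psi(\hat V(s'))=\psi(m)+2\xi\varsigma^2/h$. Iterating this inequality yields
$$\hat V\le\psi(\hat V)\le V^{\hat\pi,\nu}+14\xi h .$$
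Exchange the players and replace $r,\hat Q,\hat V$ by $1-r,h-\hat Q,h-\hat V$. The same argument gives $V^{\pi,\hat\nu}\le\hat V+14\xi h$ for every stationary $\pi$.

Put $\hat v=\hat V(s^*)/h$. By Lemma 4, $g(\hat\pi,\nu)\ge\hat v-15\xi$ and $g(\pi,\hat\nu)\le\hat v+15\xi$ for all stationary $\pi,\nu$. Thus $|\hat v-v|\le15\xi$, and $\hat\pi$ is $30\xi$-optimal, where $30\xi=\varepsilon$.

For each triplet the learner stores a sample count, a reward count, and either the list of $k$ next states or their histogram. This gives the stated memory bound. $\square$

### A.3 Proof of Theorem 3

Let $Q^\rho$ and $V^\rho$ solve the true discounted game. Given the history before a phase, the next $k'$ outcomes of a triplet are independent. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every sampling error in every completed phase is at most $\xi/(2h)$. Including rounding, each phase applies the discounted dynamic programming operator with error at most $\xi/h$. Therefore
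$$\|Q_J-Q^\rho\|_\infty\le\rho^Jh+\xi\le2\xi .$$

A maximin strategy $\pi$ for $Q_J$ loses at most $4\xi$ in each matrix game $Q^\rho(s,\cdot,\cdot)$. Hence $V^{\pi,\nu}\ge V^\rho-4\xi h$ for every stationary $\nu$. Lemma 4 gives $|V^\rho(s^*)/h-v|\le\xi$. It follows that the value estimate has error at most $3\xi$, and, by Lemma 4 again, that $\pi$ is $6\xi$-optimal.

It remains to bound the duration on a regular play. The counts at time $m$ sum to $m$. Applying (2.2) to all the other triplets gives
$$N(m,s,a,b)\le(\delta+\eta)m+(SAB-1)D .$$
By (2.2), a phase that begins after step $m$ is therefore complete by step
$$(1+\eta/\delta)m+2(k'+SAB\cdot D)/\delta .$$
Iterating this bound $J$ times gives the stated number of steps.

The learner stores the phase number and, for each triplet, a counter and the sums of the current and preceding phases. In units of $\xi/(2h)$ these sums are integers of size at most $2k'h^2/\xi$. The memory is thus $O(SAB\log(\tau L/\varepsilon))$ bits. $\square$
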